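# Conditional Value-at-Risk Minimization in Finite State Markov Decision Processes: Fixing One Action at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang's existence theorem states that, in a Markov decision process with finitely many states and actions, some deterministic history-dependent policy minimizes the conditional value-at-risk (CVaR) of the discounted total reward among all randomized history-dependent policies. We give a short, self-contained proof. The histories are listed in a sequence, and an action is fixed at each in turn without changing the infimum. Discounting then shows that the resulting policy attains the infimum. The proof needs no topology on policies or distributions, no extreme points and no Bellman equation. In the same finite discounted model, it also applies to value-at-risk.

**Keywords:** Markov decision processes, conditional value-at-risk, discounted reward, deterministic policy, elementary proof

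## 1 Introduction and Notation

Yang [14, Theorem 3.1] showed that the CVaR of the discounted total reward in a finite Markov decision process (MDP) is minimized by a deterministic policy. That proof establishes that the attainable distributions form a weakly compact convex set, examines its extreme points, and applies Choquet's theorem. Earlier, Bäuerle and Ott [2] had obtained optimal policies in more general models by adding a real coordinate to the state, solving a dynamic program, and then minimizing over a threshold. Muni et al. [12] recently recast that program as a contraction on bounded functions. Ding and Feinberg [5] use convex analysis and a stochastic game with a compact state space. Their longer paper [6], cited here from memory, also obtains nonrandomized optimal policies.

The work closest to ours rests on two facts. First, a randomized policy is a mixture of deterministic ones (Kuhn [11] for finite games, Feinberg [9] for MDPs). Second, CVaR is concave under mixtures of distributions [1]. Concavity or quasi-concavity is used to remove randomization by Çavuş and Ruszczyński [3] for one-step risk mappings, by Křetínský and Meggendorfer [10] for reachability and mean payoff, and by Delage, Kuhn and Wiesemann [4] for static decisions. For an infinite discounted horizon, the mixture representation requires a probability measure on the generally uncountable set of deterministic policies. A separate argument must then show that the infimum is attained.

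Here we mix at only one history at a time, so every mixture is a finite sum. A single induction both removes the randomization and produces the minimizer. The idea of the induction is classical: it resembles König's lemma, the method of conditional expectations [8], and the value-conserving actions of Dubins and Savage [7]. Our contribution is its use to shorten the proof of Yang's theorem. No result of the works cited is assumed.

Fix $\gamma\in(0,1)$. For a bounded random variable $X$, write $F_X(x)=P(X\le x)$ and $F_X^{-1}(p)=\inf\{x: F_X(x)\ge p\}$ for $0<p<1$. Regarding $X$ as a reward, put

$$\mathrm{CVaR}_\gamma(X)=\frac1{1-\gamma}\int_\gamma^1F_{-X}^{-1}(p)\,dp,\qquad g_b(x)=b+\frac{(-x-b)^+}{1-\gamma}.\tag{1}$$

Two standard properties will be used. The first is the formula of Rockafellar and Uryasev [13].

**Proposition 1.1** *Let $X$ and $Y$ be bounded random variables.*

(i) *$\mathrm{CVaR}_\gamma(X)=\min_{b\in\mathbb R}E\,g_b(X)$, and $b=F_{-X}^{-1}(\gamma)$ is a minimizer.*

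(ii) *If $|X-Y|\le\varepsilon$, then $|\mathrm{CVaR}_\gamma(X)-\mathrm{CVaR}_\gamma(Y)|\le\varepsilon$.*

**Proof:** The function $Q=F_{-X}^{-1}$ is nondecreasing, and under Lebesgue measure on $(0,1)$ it has the distribution of $-X$. Hence

$$E(-X-b)^+=\int_0^1(Q(p)-b)^+dp\ \ge\ \int_\gamma^1(Q(p)-b)\,dp,$$

with equality for $b=Q(\gamma)$. This gives (i). In (ii), the quantiles of $-X$ and $-Y$ differ by at most $\varepsilon$ at every level, so the claim follows from (1). □

The model is that of [14]. It consists of nonempty finite sets $S$ of states and $A$ of actions, transition probabilities $q_{ij}(a)$, a reward $r:S\times A\to\mathbb R$, a discount factor $0\le\beta<1$ and an initial distribution $\nu$. The *histories* at time $t\ge0$ form the finite set $\Omega_t=(S\times A)^t\times S$. A *policy* $\pi$ assigns a probability distribution $\pi(\cdot|h)$ on $A$ to every history $h$. It is *deterministic* if all these distributions are point masses. Write $\Pi$ for the class of all policies and $\Pi_D$ for the deterministic ones.

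Let $X_t,\Delta_t$ be the state and action coordinates on $\Omega=(S\times A)^\infty$, and let $H_t=(X_0,\Delta_0,\dots,X_t)$. The law $P_\pi$ of the process, with expectation $E_\pi$, is the unique probability measure on $\Omega$ such that

$$P_\pi(H_t=h_t)=\nu(x_0)\prod_{s=0}^{t-1}\pi(a_s|h_s)\,q_{x_sx_{s+1}}(a_s)\tag{2}$$

for every history $h_t=(x_0,a_0,\dots,x_t)$. Here $h_s=(x_0,a_0,\dots,x_s)$ denotes its initial segment. Set

$$\tilde\varphi=\sum_{t=0}^\infty\beta^tr(X_t,\Delta_t),\qquad \tilde\varphi^T=\sum_{t=0}^{T-1}\beta^tr(X_t,\Delta_t),\qquad B=\frac{\max|r|}{1-\beta},$$

where $T\ge1$. Then $|\tilde\varphi|\le B$, $|\tilde\varphi^T|\le B$ and $|\tilde\varphi-\tilde\varphi^T|\le B\beta^T$. We write $\tilde\varphi_\pi$ and $\tilde\varphi^T_\pi$ for these random variables under $P_\pi$, and define

$$R(\pi)=\mathrm{CVaR}_\gamma(\tilde\varphi_\pi),\qquad K=\inf_{\pi\in\Pi}R(\pi)\in[-B,B].$$

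A policy with $R(\pi)=K$ is called *risk-optimal for $\nu$*.

Section 2 proves the existence theorem. Section 3, which that proof does not use, recovers the continuity theorem of [14] and treats other risk measures.

## 2 Fixing One Action at a Time

For a policy $\pi$, a history $h$ and an action $a$, let $\pi[h,a]$ be the policy that chooses $a$ with probability one at $h$ and agrees with $\pi$ at every other history.

**Lemma 2.1** *For every policy $\pi$ and history $h$,*

$$R(\pi)\ge\min_{a\in A}R(\pi[h,a]).$$

**Proof:** The segments $h_s$ in (2) have different lengths, so at most one of them equals $h$. Thus (2) is an affine function of the vector $\pi(\cdot|h)$. Since (2) determines the law,

$$P_\pi=\sum_{a\in A}\pi(a|h)\,P_{\pi[h,a]}.$$

By Proposition 1.1(i), for a suitable $b$,

$$R(\pi)=E_\pi\,g_b(\tilde\varphi)=\sum_{a\in A}\pi(a|h)\,E_{\pi[h,a]}\,g_b(\tilde\varphi)\ \ge\ \min_{a\in A}R(\pi[h,a]).\qquad\square$$

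**Lemma 2.2** *If $\pi$ and $\pi'$ agree on $\Omega_0\cup\dots\cup\Omega_{T-1}$, then $|R(\pi)-R(\pi')|\le2B\beta^T$.*

**Proof:** The sum $\tilde\varphi^T$ is a function of $H_T$, so by (2) it has the same distribution under both policies. By Proposition 1.1(ii), its CVaR is within $B\beta^T$ of both $R(\pi)$ and $R(\pi')$. □

The main theorem follows from these two lemmas. It contains both Theorem 2.2 and Theorem 3.1 of [14].

**Theorem 2.1** *Let $S$ and $A$ be finite, $0\le\beta<1$ and $0<\gamma<1$. For every initial distribution $\nu$, some deterministic policy is risk-optimal. Thus both minima below are attained, and*

$$\min_{\pi\in\Pi}\mathrm{CVaR}_\gamma(\tilde\varphi_\pi)=\min_{\pi\in\Pi_D}\mathrm{CVaR}_\gamma(\tilde\varphi_\pi).$$

**Proof:** List all histories, without repetition, as $h^1,h^2,\dots$. We choose actions $a^1,a^2,\dots$ so that, for every $n\ge0$, the infimum of $R$ over

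$$\Pi_n=\{\pi\in\Pi:\ \pi(a^k|h^k)=1\ \text{ for }1\le k\le n\}$$

is still $K$. This holds for $\Pi_0=\Pi$. If it holds for $\Pi_{n-1}$, then Lemma 2.1 gives

$$K\ \ge\ \inf_{\pi\in\Pi_{n-1}}\ \min_{a\in A}R(\pi[h^n,a])\ =\ \min_{a\in A}\ \inf_{\pi\in\Pi_{n-1}}R(\pi[h^n,a]).\tag{3}$$

Since $A$ is finite, some action $a^n$ attains the last minimum. For $\pi\in\Pi_{n-1}$ we have $\pi[h^n,a^n]\in\Pi_n$. So the infimum over $\Pi_n$ is at most $K$, and hence equal to $K$.

Let $\pi^*$ be the deterministic policy that chooses $a^n$ at $h^n$ for every $n$. Given $T$, take $n$ so large that $h^1,\dots,h^n$ include the finite set $\Omega_0\cup\dots\cup\Omega_{T-1}$. Every policy in $\Pi_n$ agrees with $\pi^*$ on that set, so by Lemma 2.2,

$$R(\pi^*)\ \le\ \inf_{\pi\in\Pi_n}R(\pi)+2B\beta^T\ =\ K+2B\beta^T.$$

Letting $T\to\infty$ gives $R(\pi^*)=K$. □

**Corollary 2.1** *In the same model, a single deterministic policy is risk-optimal for all initial states $i\in S$ simultaneously.*

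**Proof:** For each $i$, let $\pi^i$ be given by Theorem 2.1 with $\nu$ concentrated at $i$. Let $\pi^*$ agree with $\pi^i$ on the histories that begin with $i$. By (2), $\pi^*$ and $\pi^i$ induce the same law when the process starts at $i$. □

## 3 Further Results

We keep the finite discounted model of Section 1. Continuity of $R$ on $\Pi$ [14, Theorem 2.1] was not needed above, but the same truncation proves it with an explicit bound.

**Theorem 3.1** *If $\sum_a|\pi(a|h)-\pi'(a|h)|\le\delta$ for all $h\in\Omega_0\cup\dots\cup\Omega_{T-1}$, then*

$$|R(\pi)-R(\pi')|\le2B\beta^T+\frac{2BT\delta}{1-\gamma}.\tag{4}$$

*In particular, $R(\pi^n)\to R(\pi)$ whenever $\pi^n(a|h)\to\pi(a|h)$ for all $a$ and $h$.*

**Proof:** Put $d_t=\sum_{h\in\Omega_t}|P_\pi(H_t=h)-P_{\pi'}(H_t=h)|$. Then $d_0=0$. For $t<T$, summing over the last state in (2) gives

$$d_{t+1}=\sum_{h\in\Omega_t}\sum_{a\in A}\bigl|P_\pi(H_t=h)\pi(a|h)-P_{\pi'}(H_t=h)\pi'(a|h)\bigr|\le d_t+\delta.$$

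Hence $d_T\le T\delta$. For $\tilde\varphi^T$ under either policy, the minimum in Proposition 1.1(i) may be restricted to $|b|\le B$. For such $b$ we have $0\le(-\tilde\varphi^T-b)^+\le2B$. Therefore

$$|\mathrm{CVaR}_\gamma(\tilde\varphi^T_\pi)-\mathrm{CVaR}_\gamma(\tilde\varphi^T_{\pi'})|\le\frac{2Bd_T}{1-\gamma},$$

and Proposition 1.1(ii) yields (4). For the last assertion, fix $T$. Only finitely many histories are involved, so (4) gives $\limsup_n|R(\pi^n)-R(\pi)|\le2B\beta^T$. Now let $T\to\infty$. □

Section 2 used only two properties of CVaR. Let $\rho$ be a real-valued functional of bounded random variables that depends only on their distributions, and consider the following conditions.

(a) If the distribution of $X$ is a convex combination of those of $Y_1,\dots,Y_m$, then $\rho(X)\ge\min_k\rho(Y_k)$.

(b) If $|X-Y|\le\varepsilon$, then $|\rho(X)-\rho(Y)|\le\varepsilon$.

Condition (a) is the mixture quasi-concavity considered in [4].

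**Theorem 3.2** *In the finite discounted model, if $\rho$ satisfies* (a) *and* (b)*, then for every $\nu$ some deterministic policy minimizes $\rho(\tilde\varphi_\pi)$ over $\Pi$.*

**Proof:** Redefine $R(\pi)=\rho(\tilde\varphi_\pi)$. By (b), $|R(\pi)-\rho(0)|\le B$, so $K$ is finite. Lemma 2.1 follows from the mixture identity in its proof and (a). Lemma 2.2 follows with (b) in place of Proposition 1.1(ii). The proof of Theorem 2.1 uses nothing else about $R$. □

**Corollary 3.1** *For $0<\gamma<1$, the conclusion of Theorem 3.2 holds for both versions of value-at-risk,*

$$\mathrm{VaR}_\gamma(X)=\inf\{x:F_{-X}(x)\ge\gamma\},\qquad \mathrm{VaR}^+_\gamma(X)=\inf\{x:F_{-X}(x)>\gamma\}.$$

**Proof:** If a convex combination of the numbers $F_{-Y_k}(x)$ is at least $\gamma$, then so is one of them. The same holds with "greater than" in place of "at least". This gives (a). If $|X-Y|\le\varepsilon$, then $F_{-X}(x+\varepsilon)\ge F_{-Y}(x)$ for all $x$, and likewise with $X$ and $Y$ exchanged. This gives (b). □

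The criterion in Corollary 3.1 need not even be lower semicontinuous on $\Pi$. Suppose that the initial state offers two actions, with rewards $0$ and $-1$, both leading to an absorbing state with reward $0$. If the first action has probability $p$, then $\mathrm{VaR}^+_\gamma(\tilde\varphi_\pi)$ equals $1$ for $p\le\gamma$ and $0$ for $p>\gamma$. Thus the argument of Section 2 also covers cases in which the Weierstrass theorem cannot be applied on $\Pi$.

## 4 Concluding Remarks

For finite discounted MDPs, the existence of a deterministic CVaR-optimal policy reduces to three facts. A history occurs at most once along a path, an infimum commutes with a finite minimum, and the discounted tail is uniformly small. The interchange (3) takes the place of the weak compactness and Choquet representation of [14], and of the augmented dynamic program and threshold optimization of [2, 12].

As in [14], the optimal policy may depend on the whole history. The proof is not an algorithm, because the choice in (3) involves infima over infinite classes of policies. For computation, and for the fact that one additional real variable is enough memory, the methods of [2, 12] give more.
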